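# Reporting the Shortest Confidence Interval in Partially Linear Endogenous Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When many estimators of the linear coefficient in a partially linear model are available, it is tempting to report the one with the smallest estimated variance, together with its uncorrected confidence interval. We determine how large such a search may be. We assume a scalar regressor, moment conditions, and noise whose log-density has a bounded second derivative.

Suppose the regressor is unconfounded given the covariates and its conditional mean is known. Then inference remains asymptotically valid after a search among $e^{o(N)}$ covariate adjustments on the same $N$ observations, and more generally over any class of Gaussian width $o(N)$. The class may be nonconvex and misspecified, and the order $o(N)$ is sharp. If the conditional mean is estimated with a limited description length, we obtain double machine learning without sample splitting. It holds under the usual product rates, with no entropy condition on the penalized least squares learner for the response.

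Under endogeneity, the same selection rule can fail at width $\sqrt N$. For a strong instrument, comparing variances at a rounded pilot estimate restores the range $o(N)$. For a search among $M$ instruments, a rule related to limited information maximum likelihood is valid if $\log M$ is negligible relative to the concentration parameter. This last result needs small nuisance errors and an independence condition that Gaussian errors satisfy. The positive results all follow from one maximal inequality for near-optimal fits over an arbitrary compact set.

## 1 Introduction

Consider $N$ iid observations from the partially linear model (PLM)

$$Y=X\beta_0+g_Y(W)+h_Y(H)+\varepsilon_Y. \tag{1}$$

We observe the response $Y$, a scalar regressor $X$, covariates $W$, and an instrument $A$. The variable $H$ is hidden and may confound $X$ and $Y$. Double machine learning (DML) estimates $\beta_0$ after removing the effect of $W$ with learners trained on other parts of the sample (Chernozhukov et al., 2018).

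Emmenegger and Bühlmann (2021) point out that the resulting confidence intervals can be very wide. Their method regsDML computes a two-stage least squares (TSLS) estimator and a k-class estimator, and it reports whichever has the smaller estimated variance. This selection is justified because there are two candidates and they are asymptotically equivalent.

The same wish for a short interval leads to much larger searches. An analyst may compare covariate sets, transformations, learners, and instruments. Such candidates need not be equivalent, and their number can be exponential in $N$. It is then unclear whether the selected interval keeps its level.

There are three standard responses. One may split the sample. One may use simultaneous critical values, which can be of order $\sqrt{\log M}$ for $M$ candidates. Or one may assume that all candidates are uniformly asymptotically equivalent, which typically limits the search to $\log M=o(\sqrt N)$. We show that selection by estimated variance often needs none of these.

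### 1.1 Our Contribution

We measure the size of a search by the Gaussian width $K_N$ of the set of candidate fitted values. For $M$ bounded candidates, $K_N=O(\sqrt{N\log M})$. The usual equicontinuity argument needs $K_N=o(\sqrt N)$.

Our contribution has four parts. All of them assume noise with a regular density in the sense of Definition 2.1.

First, we prove a maximal inequality for penalized least squares over an arbitrary compact set (Theorem 2.2). In an independent random direction, the near-optimal fits vary no more than they would in a linear model of dimension $K_N$.

Second, we treat unconfounded regressors. If the conditional mean of the regressor is known, selection by estimated variance changes the estimation error only by a factor $1+O_P(K_N/N)$ (Theorem 3.2). Inference is therefore valid for $K_N=o(N)$, even if no candidate is consistent and many are tied. The order $o(N)$ cannot be improved, and the result fails for discrete noise (Proposition 5.1). If the conditional mean is estimated with a limited description length, the product rate conditions of DML suffice without sample splitting (Theorem 3.3).

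Third, we treat endogenous regressors. The shortest TSLS interval can lose its level at $K_N\asymp\sqrt N$ (Proposition 3.5). For a strong instrument, a modified comparison is valid for $K_N=o(N)$ and gives the same asymptotic length (Theorem 3.4). The functional form of the first stage is unrestricted.

Fourth, we select the instrument. For errors that satisfy an independence condition, including Gaussian errors, it suffices to divide each standard error by the estimated error variance before comparing. If the nuisance errors are small, the selected interval is valid whenever the squared width of the set of normalized instruments is negligible relative to the concentration parameter (Theorem 4.2). This extends a classical property of limited information maximum likelihood (LIML) from linear spaces to arbitrary sets of instruments.

### 1.2 Additional Literature

Selection by estimated variance underlies empirical efficiency maximization (Rubin and van der Laan, 2008) and its cross-validated variants (Balzer et al., 2016). Stensrud (2026) illustrates that it can reduce coverage in finite samples. Aradillas Fernandez et al. (2026) study DML after selection among a fixed number of candidates. Leeb and Pötscher (2005) describe the general dangers of model selection, and Berk et al. (2013) give simultaneous intervals.

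Inference without sample splitting beyond the $\sqrt N$ range is known for special learners. These include linear projections (Cattaneo et al., 2018), and the Lasso and other convex penalties under Gaussian designs (Javanmard and Montanari, 2018; Bellec and Zhang, 2023). Chen et al. (2022) assume leave-one-out stability of the learner. We assume neither convexity nor stability, so our results include discontinuous procedures such as best subset selection.

Rosenbaum (2002) and Shah and Peters (2020) show that a learner may be fitted in-sample when the null hypothesis is imposed. We use their observation for an oracle that knows $\beta_0$. Our task is to compare the actual selection with this oracle. Section 4 uses the decomposition of the first stage from Kleibergen (2002).

Theorem 2.2 is related to bounds on the width of superlevel sets of Gaussian fields (Chatterjee et al., 2013; Ding et al., 2015). Those bounds concern levels proportional to the expected maximum. We need levels arbitrarily close to the realized maximum, simultaneously. The last step of our argument is the one behind the inequality of Glaeser (1963) for nonnegative functions.

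*Outline of the Paper.* Section 2 states the maximal inequality. Section 3 treats the selection of the adjustment, and Section 4 the selection of the instrument. Section 5 gives examples that show the limits of the theory, and Section 6 concludes. Proofs are in the appendix.

*Notation.* We use the same symbol for a variable or function and for the vector of its $N$ sample values. The Euclidean norm is $\|\cdot\|$, and $\|v\|_4^4=\sum_i v_i^4$. For $T\subset\mathbb R^N$ and a standard Gaussian vector $G$, let

$$w(T)=\mathbb E\sup_{v\in T}\langle G,v\rangle,\qquad \operatorname{rad}(T)=\sup_{v\in T}\|v\|.$$

A variable $\xi$ is $\kappa$-sub-Gaussian if $\mathbb E e^{t\xi}\le e^{\kappa^2t^2/2}$ for all real $t$. In particular, it is centered. The positive constants $c,C,\kappa,\Lambda$ do not depend on $N$. Unless stated otherwise, the law of the data may depend on $N$. We assume that the minimizers defining our procedures exist.

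## 2 A Maximal Inequality for Near-Optimal Fits

**Definition 2.1.** A density $p$ on $\mathbb R$ is *$\Lambda$-regular* if it is positive and twice continuously differentiable, and $|(\log p)''|\le\Lambda$.

Gaussian, logistic, and Student densities are regular.

**Theorem 2.2.** *Let $T\subset\mathbb R^N$ be compact, and let $\varphi:T\to\mathbb R$ be lower semicontinuous. Let $\varepsilon$ have independent coordinates with $\Lambda$-regular densities. Then*

$$Q(v)=\langle\varepsilon,v\rangle-\varphi(v)$$

*has almost surely a unique maximizer $v_0$ on $T$. Put $\Delta(v)=Q(v_0)-Q(v)$. If $\xi$ is independent of $\varepsilon$ and has independent $\kappa$-sub-Gaussian coordinates, then*

$$\mathbb E\sup_{v\in T\setminus\{v_0\}}\frac{|\langle\xi,v-v_0\rangle|+\kappa\|v-v_0\|}{\sqrt{\Delta(v)}}\le C\kappa\Lambda^{1/4}\sqrt{w(T)} \tag{2}$$

*for a universal constant $C$. If $\varepsilon$ and $\xi$ are standard Gaussian, then for all $x>0$,*

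$$\mathbb P\bigg(\sup_{v\in T\setminus\{v_0\}}\frac{\langle\xi,v-v_0\rangle^2}{\Delta(v)}>x\bigg)\le\frac{4w(T)}{x}. \tag{3}$$

The bounds do not depend on $\varphi$. To interpret them, let $T$ be the ball of radius $2\sqrt k$ in a $k$-dimensional subspace, and let $\varphi(v)=\|v\|^2/2$. Then $w(T)\asymp k$. For large $k$, the supremum in (3) equals twice a $\chi^2_k$ variable with high probability. Hence the order of the bound is attained by linear least squares, and no other set or penalty behaves worse.

## 3 Selecting the Adjustment

Let $A$ be scalar, and define

$$Z=A-\mathbb E[A|W],\qquad m(W)=\mathbb E[Y-X\beta_0|W],\qquad U=Y-X\beta_0-m(W).$$

The candidate adjustments form a closed set $\mathcal F\subset\mathbb R^N$ of fitted values. We allow a lower semicontinuous penalty $\operatorname{pen}:\mathcal F\to[0,\infty)$. Both may depend on $W_1,\dots,W_N$, and on independent training data, on which we condition.

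Given an instrument vector $\hat Z$ and a regressor vector $D$, each $f\in\mathcal F$ yields an estimator and a residual vector,

$$\hat\beta_f=\frac{\langle\hat Z,Y-f\rangle}{\langle\hat Z,D\rangle},\qquad e_f=Y-f-D\hat\beta_f.$$

The classical and the sandwich standard errors are

$$s_f=\frac{\|\hat Z\|\,\|e_f\|}{\sqrt N\,|\langle\hat Z,D\rangle|},\qquad \tilde s_f=\frac{(\sum_i\hat Z_i^2e_{f,i}^2)^{1/2}}{|\langle\hat Z,D\rangle|}.$$

The basic selection rule is

$$\hat f\in\arg\min_{f\in\mathcal F}\ \|e_f\|^2+\operatorname{pen}(f). \tag{4}$$

Without a penalty, it selects the shortest of the intervals $\hat\beta_f\pm z_{1-\alpha/2}s_f$.

We call inference after a selection $\hat f$ *valid* if

$$(\hat\beta_{\hat f}-\beta_0)/\tilde s_{\hat f}\xrightarrow{d}\mathcal N(0,1),$$

and if the same holds with $s_{\hat f}$ whenever $\operatorname{Var}(Z|W)$ is constant. In the latter case, the shortest classical interval itself may be reported.

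**Assumption 3.1.**

1. The variable $A$ is independent of $H$ given $W$. Given $W$, the residual $Z$ is $\kappa$-sub-Gaussian with variance at least $c$.
2. Given $(A,W,H,X)$, the error $\varepsilon_Y$ has mean zero and a $\Lambda$-regular density that depends only on $(W,H)$.
3. We have $\mathbb E[U^4|W]\le C$.
4. There are numbers $K_N,r_N$ and a compact set $\mathcal T\subset\mathcal F$, depending on the sample only through $W_1,\dots,W_N$, such that the following holds with probability tending to one. The selected $\hat f$ lies in $\mathcal T$, and
$$w(\mathcal T)\le K_N,\qquad \sup_{f\in\mathcal T}\|f-m\|\le r_N\sqrt N,\qquad\sup_{f\in\mathcal T}\|f-m\|_4^4\le CN.$$

The last bound allows us to take $r_N$ bounded, and we do so. We do not assume $r_N\to0$. If $\mathcal T$ has $M$ elements, we may take $K_N=r_N\sqrt{2N\log M}$. Thus $\log M=o(N)$ gives $K_N=o(N)$. For linear models in $s$ out of $p$ covariates, $s\log(ep/s)=o(N)$ suffices.

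### 3.1 Unconfounded Regressors

Let $A=X$. We rewrite the model as $Y=Z\beta_0+m(W)+U$. In this subsection, $m$ therefore denotes $\mathbb E[Y|W]$, also in Assumption 3.1. We first suppose that $\mathbb E[X|W]$ is known, as in a randomized experiment.

**Theorem 3.2.** *Let $\hat Z=D=Z$, and select $\hat f$ by (4). Suppose Assumption 3.1 holds with $K_N=o(N)$. Then inference after selection is valid. Moreover, there is a random $f_0\in\mathcal T$, independent of $Z$ given the covariates, such that*

$$\hat\beta_{\hat f}-\beta_0=(\hat\beta_{f_0}-\beta_0)\big(1+O_P(K_N/N)\big). \tag{5}$$

The rule (4) does favor candidates with large estimation errors, because

$$\|e_f\|^2=\|Y-Z\beta_0-f\|^2-\|Z\|^2(\hat\beta_f-\beta_0)^2.$$

If the first term were equal for all candidates, the rule would maximize the error. Theorem 2.2 shows that regular noise separates the values of the first term enough to prevent this.

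Next, let $m_X=\mathbb E[X|W]$ be unknown. Let $\hat m_X$ be computed from $(X_i,W_i)_{i\le N}$ by any algorithm. We use the same observations for both learners and for inference.

**Theorem 3.3.** *Let $\hat Z=D=X-\hat m_X$, and select $\hat f$ by (4). Suppose Assumption 3.1 holds and $|\beta_0|\le C$. Suppose that, with probability tending to one, $\hat m_X$ belongs to a set of at most $e^{J_N}$ vectors that is determined by the covariates and lies within distance $a_N\sqrt N$ of $m_X$. If*

$$a_N(a_N+r_N)=o(N^{-1/2})\quad\text{and}\quad(1+J_N)(a_N+r_N)^2\to0, \tag{6}$$

*then inference after selection is valid, and*

$$\sqrt N(\hat\beta_{\hat f}-\beta_0)=\frac1{\sqrt N}\sum_{i=1}^N\frac{Z_iU_i}{\mathbb E[Z^2]}+o_P(1).$$

There is no condition on $K_N$ here. The class $\mathcal F$ enters only through the in-sample error of the fitted learner. The first condition in (6) is the product rate condition of cross-fitted DML. It implies the second if $r_N\to0$ and the description length satisfies $J_N=O(Na_N^2)$.

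For example, consider sparse regressions with sparsities $s_X,s_Y\ge1$ and the usual orders

$$Na_N^2\asymp J_N\asymp s_X\log p,\qquad Nr_N^2\asymp(s_X+s_Y)\log p.$$

Then (6) becomes $s_X(s_X+s_Y)\log^2p=o(N)$. The standard condition without splitting is $(s_X+s_Y)^2\log^2p=o(N)$ (Belloni et al., 2014), under weaker assumptions on the errors.

It matters that (4) fits $f$ jointly with the coefficient. Suppose $m_X$ is known and $Y$ alone is projected onto a $k$-dimensional space of adjustments. This shrinks the estimator by a factor of about $1-k/N$, which is not negligible for $k\gtrsim\sqrt N$.

### 3.2 Endogenous Regressors

We return to model (1), with $D=X$ and $m=\mathbb E[Y-X\beta_0|W]$. Let $\hat Z=A-\hat m_A$. The vector $\hat m_A$ is either the known conditional mean or is computed from $(A_i,W_i)_{i\le N}$ by any algorithm.

Let $\tilde\beta$ be a pilot estimator and $\eta_N\to0$ a mesh size. Draw $\vartheta$ uniformly from $[0,1]$, independently of the data. Let $\tilde b$ be the point of the grid $\eta_N(\mathbb Z+\vartheta)$ that is nearest to $\tilde\beta$. We select

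$$\hat f\in\arg\min_{f\in\mathcal F}\ \|Y-X\tilde b-f\|^2+\operatorname{pen}(f). \tag{7}$$

Thus all variances are compared at one common value of the coefficient. We then report $\hat\beta_{\hat f}$ with its ordinary standard error. The rounding is a coarse version of Le Cam's discretization device (van der Vaart, 1998, Section 5.7).

**Theorem 3.4.** *Select $\hat f$ by (7), and suppose Assumption 3.1 holds with $K_N=o(N)$. Assume $|\mathbb E[ZX]|\ge c$ and $\mathbb E[X^4]\le C$, and that $X-\mathbb E[X|W,H]$ is $\kappa$-sub-Gaussian given $(W,H)$. Assume further that*

$$\tilde\beta-\beta_0=o_P(\eta_N),\qquad\eta_NK_N=o(\sqrt N),$$

*and that $\|\hat Z-Z\|=O_P(a_N\sqrt N)$ with $a_N(a_N+r_N)=o(N^{-1/2})$. Then inference after selection is valid. If $\operatorname{pen}=0$, then also*

$$s_{\hat f}=(1+o_P(1))\min_{f\in\mathcal T}s_f.$$

We may always enlarge $K_N$ so that it diverges. If the pilot is $\sqrt N$-consistent, then $\eta_N=K_N^{-1/2}$ meets both requirements on the mesh for every $K_N=o(N)$. The DML estimator of Emmenegger and Bühlmann (2021) is such a pilot under their assumptions.

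### 3.3 Suboptimal Selection Procedure

Under endogeneity, rule (4) cannot replace rule (7). The residual variance then depends on $\hat\beta_f$ to first order, and minimizing it pulls the estimator toward ordinary least squares.

**Proposition 3.5.** *Let $Z,H,\zeta$ be standard Gaussian, independent of each other and of $W$. For $0<|\rho|<1$, let*

$$X=Z+H,\qquad Y=X\beta_0+\rho H+\sqrt{1-\rho^2}\,\zeta.$$

*Let $\mathcal F$ be a subspace of dimension $k=o(N)$. Use (4) with $\hat Z=Z$, $D=X$, and $\operatorname{pen}=0$. If $k/\sqrt N\to\lambda\in(0,\infty)$, then Assumption 3.1 holds with $K_N=2k$, and*

$$(\hat\beta_{\hat f}-\beta_0)/s_{\hat f}\xrightarrow{d}\mathcal N(\rho\lambda,1).$$

*If $k/\sqrt N\to\infty$, the coverage of the shortest interval tends to zero.*

## 4 Selecting the Instrument

Let $R_X=X-\hat m_X(W)$ and $R_Y=Y-\hat m_Y(W)$, with learners trained on independent data. We condition on these learners and on all $(A_i,W_i)$, where $A$ may have any dimension. We work with the representation

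$$R_X=\pi+V,\qquad R_Y=R_X\beta_0+\delta+U.$$

Here $\pi$ is the vector of first-stage means, and $\delta=m-\hat m_Y+\beta_0\hat m_X$ is the nuisance error. Both are nonrandom.

The candidate instruments form a nonrandom compact set $\mathcal Z=-\mathcal Z$ of unit vectors. The concentration parameter of the best candidate is proportional to $\mu^2$, where

$$\mu=\max_{z\in\mathcal Z}\langle z,\pi\rangle.$$

For $z\in\mathcal Z$, define

$$\hat\beta_z=\frac{\langle z,R_Y\rangle}{\langle z,R_X\rangle},\qquad\hat\sigma_z^2=\frac{\|R_Y-R_X\hat\beta_z\|^2}{N},\qquad s_z=\frac{\hat\sigma_z}{|\langle z,R_X\rangle|},$$

with $s_z=\infty$ if the denominator vanishes. Let $\Pi$ be the projection onto the span of $R_X$ and $R_Y$. We select

$$\hat z\in\arg\max_{z\in\mathcal Z}\|\Pi z\|. \tag{8}$$

This is again a comparison of standard errors. The residual $R_Y-R_X\hat\beta_z$ lies in the range of $\Pi$ and is orthogonal to $z$. Writing $\det$ for the Gram determinant of $(R_X,R_Y)$, we obtain

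$$\|\Pi z\|^2=\frac{\langle z,R_X\rangle^2\,\|R_Y-R_X\hat\beta_z\|^2}{\det}=\frac{N}{\det}\cdot\frac{\hat\sigma_z^4}{s_z^2}.$$

Hence (8) minimizes $s_z/\hat\sigma_z^2$.

**Assumption 4.1.**

1. The pairs $(U_i,V_i)$ are iid with a law that does not depend on $N$. We have $V_i=\rho U_i+\varepsilon_i$, where $U_i$ and $\varepsilon_i$ are independent and sub-Gaussian. Moreover, $\sigma^2=\operatorname{Var}(U_i)>0$, and $\varepsilon_i$ has a regular density.
2. We have $\|\pi\|^2=O(N)$, $\ |\langle\pi,\delta\rangle|+\|\delta\|^2=O(\sqrt N)$, and $\sup_{z\in\mathcal Z}|\langle z,\delta\rangle|\to0$.
3. Either $U_i$ is Gaussian, or $\sup_{z\in\mathcal Z}\max_i|z_i|\to0$.

The first condition holds for every nondegenerate centered bivariate Gaussian law. The second makes the nuisance error negligible for all candidates.

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $w(\mathcal Z)=o(\mu)$. Select $\hat z$ by (8). Then*

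$$(\hat\beta_{\hat z}-\beta_0)/s_{\hat z}\xrightarrow{d}\mathcal N(0,1),$$

*and both $s_{\hat z}$ and $\inf_{z\in\mathcal Z}s_z$ equal $(1+o_P(1))\,\sigma/\mu$.*

For $M$ candidates, it suffices that $\log(2M)=o(\mu^2)$. If $\mathcal Z$ is the unit sphere of a $q$-dimensional subspace, then $\hat\beta_{\hat z}$ is LIML. The condition becomes $q=o(\mu^2)$, the classical range in which its conventional standard error needs no correction (Bekker, 1994).

If we search over linear combinations of $s$ out of $p$ instruments and $\mu^2\asymp N$, then $s\log(ep/s)=o(N)$ suffices. Belloni et al. (2012) allow more general errors, but they require $s^2\log^2p=o(N)$ unless the sample is split.

The unmodified comparison of standard errors can fail when the number of candidates diverges arbitrarily slowly.

**Proposition 4.3.** *Let $\delta=0$ and $\rho\ne0$, and let $U_i$ and $\varepsilon_i$ be independent standard Gaussian. Let $\mathcal Z=\{\pm z_1,\dots,\pm z_M\}$ with orthonormal $z_j$, and let $\pi=\mu\sum_jz_j$. Suppose $M\to\infty$, $\log M=o(\mu^2)$, and $M\mu^2=O(N)$. Then Theorem 4.2 applies, but the coverage of the interval with the smallest $s_z$ tends to zero.*

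## 5 Examples at the Limits of the Theory

The next examples show that the order $o(N)$ in Theorem 3.2 is sharp, and that some regularity of the noise is necessary.

Let $X=Z$ and $Y=Z\beta_0+\varepsilon_Y$, with $Z$, $\varepsilon_Y$, and $W$ independent. Let $W$ contain a continuous coordinate and a Bernoulli($\lambda$) coordinate $B$. Take

$$\mathcal F=\{f\in\mathbb R^N:f_i\in\{-B_i,B_i\}\text{ for all }i\}.$$

There are $2^{\sum_iB_i}$ bounded candidates. We use (4) with $\hat Z=D=Z$ and without a penalty.

**Proposition 5.1.**

*(a) Let $Z$ and $\varepsilon_Y$ be standard Gaussian, and fix $\lambda\in(0,1]$. Then*

$$(\hat\beta_{\hat f}-\beta_0)/s_{\hat f}\xrightarrow{d}\mathcal N\big(0,(1-\lambda\sqrt{2/\pi})^{-2}\big).$$

*(b) Let $Z$ be uniform on $\{-1,1\}$ and $\varepsilon_Y$ uniform on $\{-1,0,1\}$. If $\lambda=\lambda_N\to0$ and $\lambda_N\sqrt N\to\infty$, the coverage of the shortest interval tends to zero.*

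By (a), the shortest interval can undercover at every positive exponential growth rate of the number of candidates. By (b), discrete noise can destroy coverage as soon as $\log M\gg\sqrt N$.

## 6 Conclusion

Selection by estimated variance tolerates far larger searches than uniform asymptotic equivalence would suggest. For an unconfounded regressor with known conditional mean and regular noise, the sharp range is Gaussian width $o(N)$. Under endogeneity, the unmodified rule can fail much earlier. The rules (7) and (8) remove this failure under the stated assumptions, and their intervals are asymptotically as short as the shortest one.

Our results have several restrictions. They concern a constant scalar effect and global minimizers. The comparison in Section 3 uses the classical standard error, with one instrument residual common to all candidates, although the sandwich standard error may be reported afterwards. We have not treated selection by the sandwich standard error, or a simultaneous search over adjustments and instruments.

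## Appendix A. Proofs of Section 2

We use two published results.

**Talagrand's comparison inequality** (Vershynin, 2018, Section 8.6). Let $\xi$ have independent $\kappa$-sub-Gaussian coordinates, and let $T$ be bounded. For a universal constant $C$ and all $u\ge1$,

$$\mathbb E\sup_{v\in T}\langle\xi,v\rangle\le C\kappa w(T),\qquad\mathbb P\Big(\sup_{v\in T}|\langle\xi,v\rangle|>C\kappa\big(w(T)+u\operatorname{rad}(T)\big)\Big)\le2e^{-u^2}. \tag{9}$$

**The maximal ergodic inequality** (Krengel, 1985, Chapter 1). For a stationary sequence of nonnegative integrable variables $\zeta_j$ and $L>0$,

$$\mathbb P\Big(\sup_{n\ge1}\frac1n\sum_{j=1}^n\zeta_j>L\Big)\le\frac{\mathbb E\zeta_1}{L}. \tag{10}$$

*Proof of Theorem 2.2.* The function $\Phi(x)=\max_{v\in T}\{\langle x,v\rangle-\varphi(v)\}$ is convex and $\operatorname{rad}(T)$-Lipschitz. Since $\varepsilon$ has a density, $\Phi$ is almost surely differentiable at $\varepsilon$. Every maximizer is a subgradient. Hence the maximizer is unique, and $v_0=\nabla\Phi(\varepsilon)$.

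*Step 1: a stationary path through $\varepsilon$.* Let $p_i$ be the density of $\varepsilon_i$. Define the score vector $s(x)$ by $s(x)_i=-(\log p_i)'(x_i)$. Taylor's theorem gives

$$p_i(x_i-t)\ge p_i(x_i)\exp\big(t\,s(x)_i-\Lambda t^2/2\big).$$

Integrating over $x_i$ shows that $s(\varepsilon)_i$ is $\sqrt\Lambda$-sub-Gaussian. By (9),

$$\omega:=\mathbb E\max_{v\in T}\langle s(\varepsilon),v\rangle\le C\sqrt\Lambda\,w(T). \tag{11}$$

If $\varepsilon$ is standard Gaussian, then $\omega=w(T)$.

Let $G$ be standard Gaussian and independent of $\varepsilon$. Solve

$$x''(\theta)=-s(x(\theta)),\qquad x(0)=\varepsilon,\quad x'(0)=G.$$

The solution exists for all real $\theta$ because $s$ is Lipschitz. This Hamiltonian flow conserves $\|x'\|^2/2-\sum_i\log p_i(x_i)$. By Liouville's theorem, it also preserves Lebesgue measure. It therefore preserves the law of $(\varepsilon,G)$, so the process $(x(\theta),x'(\theta))$ is stationary.

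*Step 2: a stationary curvature measure.* Define

$$h(\theta)=\max_{v\in T}\langle s(x(\theta)),v\rangle,\qquad I(\theta)=\int_0^\theta(\theta-u)h(u)\,du,$$

$$\Psi_v(\theta)=\langle x(\theta),v\rangle-\varphi(v)+I(\theta).$$

Each $\Psi_v$ is convex, since $\Psi_v''=h-\langle s(x),v\rangle\ge0$. Hence

$$\Psi=\max_{v\in T}\Psi_v=\psi+I,\qquad\text{where }\psi(\theta)=\Phi(x(\theta)),$$

is convex. Its second derivative is the nonnegative measure $\nu$ given by

$$\nu((a,b])=\psi'_+(b)-\psi'_+(a)+\int_a^bh(u)\,du.$$

The processes $\psi'_+$ and $h$ are jointly stationary. Moreover, $|\psi'_+(\theta)|\le\operatorname{rad}(T)\|x'(\theta)\|$ is integrable. Thus $\nu$ is stationary, and $\mathbb E\nu((a,b])=(b-a)\omega$.

Apply (10) to the masses of consecutive intervals of length $2^{-k}$, first to the right of zero and then to the left. Let $k\to\infty$. Because interval masses are monotone, suprema over dyadic endpoints equal suprema over all endpoints. With probability at least $1-2\omega/L$, we therefore have

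$$\nu((0,\theta])\le L\theta\quad\text{and}\quad\nu((-\theta,0])\le L\theta\qquad\text{for all }\theta>0. \tag{12}$$

*Step 3: comparison with a parabola.* Almost surely, $\Psi'(0)=\langle G,v_0\rangle$. On the event (12), convexity of $\Psi_v$ gives, for all $v\in T$ and all real $\theta$,

$$Q(v)+\theta\langle G,v\rangle\le\Psi_v(\theta)\le\Psi(\theta)\le Q(v_0)+\theta\langle G,v_0\rangle+L\theta^2/2.$$

Taking $\theta=\langle G,v-v_0\rangle/L$ yields $\langle G,v-v_0\rangle^2\le2L\Delta(v)$. Consequently, for all $u>0$,

$$\mathbb P\bigg(\sup_{v\ne v_0}\frac{|\langle G,v-v_0\rangle|}{\sqrt{\Delta(v)}}>u\bigg)\le\frac{4\omega}{u^2}. \tag{13}$$

This proves (3).

*Step 4: sub-Gaussian directions.* Let $E$ consist of zero and the vectors $\pm(v-v_0)/\sqrt{\Delta(v)}$ for $v\ne v_0$. This set depends only on $\varepsilon$. Integrating (13) gives

$$\mathbb E\,w(E)\le\int_0^\infty\min(1,4\omega/u^2)\,du=4\sqrt\omega.$$

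Since $E$ is symmetric, $\operatorname{rad}(E)\le\sqrt{\pi/2}\,w(E)$. We apply (9) to $E$ conditionally on $\varepsilon$ and use (11). This proves (2). ∎

## Appendix B. Proofs of Section 3

We drop the index $N$ from $K_N,r_N,a_N,J_N,\eta_N$. Let $\mathcal G$ be generated by all $(W_i,H_i)$ and by $\vartheta$, and write $\varepsilon$ for the vector of errors $\varepsilon_{Y,i}$. Conditionally on $\mathcal G$, Assumption 3.1 gives three properties:

- $\varepsilon$ has independent coordinates with $\Lambda$-regular densities;
- $\varepsilon$ is independent of $(A,X)$;
- $Z$ has independent $\kappa$-sub-Gaussian coordinates.

The bounds on $\mathcal T$ define a $\mathcal G$-measurable event whose probability tends to one. We work on this event. Comparisons of $\hat f$ with elements of $\mathcal T$ are made on the event $\hat f\in\mathcal T$.

**Lemma B.1.** *Let $y=\bar y+\varepsilon$, where $\bar y$ is $\mathcal G$-measurable. Let $f_0$ minimize $L(f)=\|y-f\|^2+\operatorname{pen}(f)$ on $\mathcal T$, and put $\Gamma(f)=L(f)-L(f_0)$. Suppose that, given $\mathcal G$, the vector $\xi$ is independent of $\varepsilon$ and has independent sub-Gaussian coordinates with a bounded constant. Then*

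$$\mathbb E\bigg[\sup_{f\in\mathcal T\setminus\{f_0\}}\frac{|\langle\xi,f-f_0\rangle|+\|f-f_0\|}{\sqrt{\Gamma(f)}}\,\bigg|\,\mathcal G\bigg]\le C\sqrt K.$$

*Proof.* Apply Theorem 2.2 conditionally on $\mathcal G$, with

$$\varphi(f)=\big(\|f\|^2+\operatorname{pen}(f)\big)/2-\langle\bar y,f\rangle.$$

Then $L=\|y\|^2-2Q$, so $\Gamma=2\Delta$. ∎

**Lemma B.2.** *Let $K=o(N)$. Let $f_0\in\mathcal T\cup\{m\}$ be determined by $(\mathcal G,\varepsilon)$, and put $v_0=U+m-f_0$. Then $\langle Z,v_0\rangle=O_P(\sqrt N)$, and $\|v_0\|^2\ge cN$ with probability tending to one. Suppose further that*

$$S=\langle Z,v_0\rangle+o_P(\sqrt N),\quad\|e-v_0\|=o_P(\sqrt N),\quad\|e\|_4^4=O_P(N),\quad\|\hat Z-Z\|^2=o_P(\sqrt N).$$

*Then $S/(\sum_i\hat Z_i^2e_i^2)^{1/2}\xrightarrow{d}\mathcal N(0,1)$. If $\operatorname{Var}(Z|W)$ is constant, the same holds for $\sqrt NS/(\|\hat Z\|\|e\|)$.*

*Proof.* Assumption 3.1 gives $\|v_0\|_4^4=O_P(N)$. For the lower bound, let $s=s(\varepsilon)$ be the conditional score vector from Appendix A, and decompose

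$$\langle s,v_0\rangle=\langle s,\varepsilon\rangle+\langle s,U-\varepsilon\rangle-\langle s,f_0-m\rangle.$$

Integration by parts gives $\mathbb E[s_i\varepsilon_i]=1$. Since $\varepsilon_i=U_i-\mathbb E[U_i|\mathcal G]$ has a bounded fourth moment, the first term is $N+O_P(\sqrt N)$. The second is $O_P(\sqrt N)$ because $U-\varepsilon$ is $\mathcal G$-measurable. The third is $O_P(K+\sqrt N)$ by (9). Also $\|s\|^2\le(\Lambda+o_P(1))N$. The Cauchy–Schwarz inequality now gives $\|v_0\|^2\ge(1-o_P(1))N/\Lambda$.

Given $(\mathcal G,\varepsilon)$, the sum $\langle Z,v_0\rangle$ has independent centered terms and variance

$$\tau^2=\sum_i\operatorname{Var}(Z_i|W_i)\,v_{0,i}^2\asymp\|v_0\|^2.$$

Its Lyapunov ratio is at most $C\|v_0\|_4^4/\tau^4=O_P(1/N)$. Hence $\langle Z,v_0\rangle/\tau\xrightarrow{d}\mathcal N(0,1)$.

It remains to estimate $\tau$. Chebyshev's inequality gives $\sum_iZ_i^2v_{0,i}^2=\tau^2+O_P(\sqrt N)$. Hölder's inequality gives

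$$\sum_iZ_i^2(e_i-v_{0,i})^2\le\|e-v_0\|\,\|e-v_0\|_4\Big(\sum_iZ_i^8\Big)^{1/4}=o_P(N)$$

and

$$\sum_i(\hat Z_i-Z_i)^2e_i^2\le\|\hat Z-Z\|^2\|e\|_4^2=o_P(N).$$

Thus $\sum_i\hat Z_i^2e_i^2=\tau^2(1+o_P(1))$. If the conditional variance is constant, then also $\|\hat Z\|^2\|e\|^2/N=\tau^2(1+o_P(1))$. ∎

We apply Lemma B.2 with $e=e_{\hat f}$ and $S=\langle\hat Z,D\rangle(\hat\beta_{\hat f}-\beta_0)$. In each application, the sign of $\langle\hat Z,D\rangle$ equals a nonrandom sign with probability tending to one. The conclusion of the lemma is therefore validity.

*Proof of Theorem 3.2.* Apply Lemma B.1 with $y=m+U$ and $\xi=Z$. The minimizer $f_0$ is a function of $(W,H,\varepsilon)$, so it is independent of $Z$ given the covariates. Put

$$v_0=y-f_0,\qquad S_0=\langle Z,v_0\rangle,\qquad d=\langle Z,f_0-\hat f\rangle.$$

We have $\|e_f\|^2=\|y-f\|^2-\langle Z,y-f\rangle^2/\|Z\|^2$. Comparing $\hat f$ with $f_0$ in (4) gives

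$$\Gamma(\hat f)\le\frac{(S_0+d)^2-S_0^2}{\|Z\|^2}\le\frac{|d|\,(2|S_0|+|d|)}{\|Z\|^2}. \tag{14}$$

Lemma B.1 gives $d^2\le O_P(K)\Gamma(\hat f)$. Since $\|Z\|^2\ge cN$ with probability tending to one, it follows that

$$|d|\le O_P(K/N)\,(2|S_0|+|d|).$$

Because $K=o(N)$, we obtain $|d|\le O_P(K/N)|S_0|$. This is (5).

Lemma B.2 gives $S_0=O_P(\sqrt N)$. Hence $\Gamma(\hat f)=O_P(K/N)$ by (14), and Lemma B.1 gives $\|\hat f-f_0\|=O_P(K/\sqrt N)=o_P(\sqrt N)$. Finally,

$$S=S_0+d,\qquad e_{\hat f}-v_0=f_0-\hat f-Z(\hat\beta_{\hat f}-\beta_0).$$

All conditions of Lemma B.2 are therefore satisfied. ∎

*Proof of Theorem 3.3.* We have $w(\mathcal T)\le r\sqrt N\,\mathbb E\|G\|\le rN$, and $r\to0$ by (6). We may thus take $K=rN=o(N)$.

Put $\hat\delta=\hat m_X-m_X$. With probability tending to one, it belongs to a $\mathcal G$-measurable set $\mathcal D$ of at most $e^J$ vectors of norm at most $a\sqrt N$. We have

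$$\hat Z=Z-\hat\delta,\qquad Y=\hat Z\beta_0+y_{\hat\delta},\qquad\text{where }y_\delta=m+U+\beta_0\delta.$$

For each $\delta\in\mathcal D$, let $f_\delta$ and $\Gamma_\delta$ be the minimizer and the gap of Lemma B.1 for $y=y_\delta$. Define

$$E_\delta=\Big\{\pm\frac{f-m}{\sqrt{1+\Gamma_\delta(f)}}:f\in\mathcal T\Big\}.$$

This set has radius at most $r\sqrt N$. Write $f-m=(f-f_\delta)+(f_\delta-m)$ and use Lemma B.1 with Gaussian $\xi$. This gives

$$\mathbb E[w(E_\delta)|\mathcal G]\le C\sqrt K+r\sqrt N.$$

Given $\mathcal G$, the vector $\hat\delta$ is independent of $\varepsilon$. Therefore $w(E_{\hat\delta})=o_P(\sqrt N)$.

Next, condition on $(\mathcal G,\varepsilon)$, which fixes all the sets $E_\delta$. Let $u\ge1$. By (9) and a union bound, with probability at least $1-2e^{-u^2}$,

$$\sup_{v\in E_\delta}|\langle Z,v\rangle|\le C\Big(w(E_\delta)+r\sqrt{N(J+u^2)}\Big)\qquad\text{for all }\delta\in\mathcal D.$$

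We set $\delta=\hat\delta$ and use (6). Uniformly in $f\in\mathcal T$,

$$|\langle Z,f-m\rangle|\le o_P(\sqrt N)\sqrt{1+\Gamma_{\hat\delta}(f)}. \tag{15}$$

Now expand

$$\langle\hat Z,y_{\hat\delta}-f\rangle=\langle Z,U\rangle-\langle Z,f-m\rangle+\beta_0\langle Z,\hat\delta\rangle-\langle\hat\delta,U\rangle-\beta_0\|\hat\delta\|^2+\langle\hat\delta,f-m\rangle.$$

A union bound gives $\langle Z,\hat\delta\rangle=O_P(a\sqrt{N(1+J)})$. Given all $(X_i,W_i)$, the $U_i$ are independent and centered with bounded variances, so $\langle\hat\delta,U\rangle=O_P(a\sqrt N)$. The last two terms are bounded in absolute value by $CNa(a+r)$. Together with (6) and (15), this gives

$$S=\langle\hat Z,y_{\hat\delta}-\hat f\rangle=\langle Z,U\rangle+o_P(\sqrt N)\sqrt{1+\Gamma_{\hat\delta}(\hat f)}.$$

Also $\|\hat Z\|^2/N=\mathbb E[Z^2]+o_P(1)$. Comparing $\hat f$ with $f_{\hat\delta}$ in (4) yields

$$\Gamma_{\hat\delta}(\hat f)\le S^2/\|\hat Z\|^2\le O_P(1)+o_P(1)\big(1+\Gamma_{\hat\delta}(\hat f)\big).$$

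Hence $\Gamma_{\hat\delta}(\hat f)=O_P(1)$, and $S=\langle Z,U\rangle+o_P(\sqrt N)$. This proves the expansion. Validity follows from Lemma B.2 with $f_0=m$, because

$$e_{\hat f}-U=m-\hat f+\beta_0\hat\delta-\hat Z(\hat\beta_{\hat f}-\beta_0)$$

and $\|\hat\delta\|_4^2\le\|\hat\delta\|^2=o_P(\sqrt N)$. ∎

*Proof of Theorem 3.4.* Let $b_0$ be the grid point nearest to $\beta_0$. The distance from $\beta_0$ to the boundary of its rounding cell is uniform on $[0,\eta/2]$. Since $\tilde\beta-\beta_0=o_P(\eta)$, we have $\tilde b=b_0$ with probability tending to one.

Put $t=\beta_0-b_0$. It is $\mathcal G$-measurable and satisfies $|t|\le\eta/2$. Write $X=\bar X+X^\circ$ with $\bar X=\mathbb E[X|W,H]$. Then

$$Y-Xb_0=y+tX^\circ,\qquad\text{where }y=m+U+t\bar X.$$

Apply Lemma B.1 to this $y$, once with $\xi=X^\circ$ and once with $\xi=Z$. On the event $\tilde b=b_0$, comparison with $f_0$ in (7) gives

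$$\Gamma(\hat f)\le2t\langle X^\circ,\hat f-f_0\rangle\le O_P(\eta\sqrt K)\sqrt{\Gamma(\hat f)}.$$

Thus $\sqrt{\Gamma(\hat f)}=O_P(\eta\sqrt K)$, and

$$|\langle Z,\hat f-f_0\rangle|+\|\hat f-f_0\|=O_P(\eta K)=o_P(\sqrt N).$$

Given all $(A_i,W_i)$, the $U_i$ are independent and centered with bounded variances. Therefore

$$\langle\hat Z-Z,U+m-\hat f\rangle=O_P(a\sqrt N+Nar)=o_P(\sqrt N).$$

With $v_0=U+m-f_0$, we conclude that

$$S=\langle\hat Z,U+m-\hat f\rangle=\langle Z,v_0\rangle+o_P(\sqrt N).$$

Since $\langle\hat Z,X\rangle/N=\mathbb E[ZX]+o_P(1)$, we get $\hat\beta_{\hat f}-\beta_0=O_P(N^{-1/2})$. Moreover, $e_{\hat f}-v_0=f_0-\hat f-X(\hat\beta_{\hat f}-\beta_0)$. Lemma B.2 gives validity.

For the length, (9) and the Cauchy–Schwarz inequality give

$$\sup_{f\in\mathcal T}|\langle\hat Z,U+m-f\rangle|=O_P(K+\sqrt N+aN)=o_P(N).$$

Hence $\sup_{f\in\mathcal T}|\hat\beta_f-\tilde b|=o_P(1)$. It follows that $\|e_f\|=\|Y-X\tilde b-f\|+o_P(\sqrt N)$ uniformly on $\mathcal T$. If $\operatorname{pen}=0$, this implies $\|e_{\hat f}\|\le\min_{f\in\mathcal T}\|e_f\|+o_P(\sqrt N)$. The claim follows because $\|e_{\hat f}\|\ge c\sqrt N$ with probability tending to one. ∎

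*Proof of Proposition 3.5.* Here $m=0$. Let $P$ project onto $\mathcal F$, and let $P^\perp$ project onto its orthogonal complement. With $t=\hat\beta_f-\beta_0$, rule (4) minimizes $\|e\|^2$ over $e=U-f-tX$ subject to $\langle Z,e\rangle=0$. For a Lagrange multiplier $\gamma$, the solution satisfies

$$P(e-\gamma Z)=0,\qquad\langle X,e-\gamma Z\rangle=0.$$

Thus $e=P^\perp(U-tX)+\gamma PZ$, and

$$t\langle Z,P^\perp X\rangle=\langle Z,P^\perp U\rangle+\gamma\|PZ\|^2,\qquad\gamma\langle X,P^\perp Z\rangle=\langle X,P^\perp U\rangle-t\|P^\perp X\|^2.$$

After division by $N$, the quantities $\langle Z,P^\perp X\rangle$, $\langle X,P^\perp U\rangle$, and $\|P^\perp X\|^2$ converge in probability to $1$, $\rho$, and $2$. Also $\|PZ\|^2/k\to1$ in probability. Solving the two equations gives $\gamma=\rho+o_P(1)$ and

$$Nt(1+o_P(1))=\langle Z,P^\perp U\rangle+k(\rho+o_P(1)).$$

We have $\langle Z,P^\perp U\rangle/\sqrt N\xrightarrow{d}\mathcal N(0,1)$, and $\sqrt Ns_{\hat f}\to1$ in probability. Both limit statements follow.

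Finally, $\hat f=P(U-tX-\gamma Z)$ has squared norm $k(1+\rho^2+o_P(1))$. Take $\mathcal T$ to be the ball of radius $2\sqrt k$ in $\mathcal F$. Its width is at most $2k$. Its elements satisfy $\|f\|_4^4\le16k^2$, which is $O(N)$ if $k=O(\sqrt N)$. ∎

## Appendix C. Proofs of Section 4

*Proof of Theorem 4.2.* Write $w=w(\mathcal Z)$. By symmetry, $w$ is bounded away from zero, so $\mu\to\infty$. By (9), both $\sup_z|\langle z,U\rangle|$ and $\sup_z|\langle z,\varepsilon\rangle|$ are $O_P(w)$. Define

$$U'=U+\delta,\qquad\tilde X=R_X-\rho U'=\pi-\rho\delta+\varepsilon.$$

The vector $\tilde X$ is independent of $U$, and $(\tilde X,U')$ spans the range of $\Pi$. Assumption 4.1 gives $cN\le\|\tilde X\|^2\le CN$ with probability tending to one. It also gives $\langle\tilde X,U'\rangle=O_P(\sqrt N)$. Hence

$$U^\perp=U'-\frac{\langle\tilde X,U'\rangle}{\|\tilde X\|^2}\tilde X$$

satisfies $\|U^\perp-U'\|=O_P(1)$, and $\|U^\perp\|^2/N\to\sigma^2$ in probability. Rule (8) maximizes

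$$\langle z,\tilde X\rangle^2+\gamma\langle z,U^\perp\rangle^2,\qquad\text{where }\gamma=\|\tilde X\|^2/\|U^\perp\|^2=O_P(1).$$

Let $z_0$ maximize $\langle z,\tilde X\rangle$ on $\mathcal Z$. The maximum is $\ell=\mu(1+o_P(1))$. Since $z_0$ is independent of $U$, the third condition of Assumption 4.1 gives $\langle z_0,U\rangle\xrightarrow{d}\mathcal N(0,\sigma^2)$.

The sign of $\hat z$ affects neither the estimator nor its standard error. Choose it so that $\langle\hat z,\tilde X\rangle\ge0$, and put

$$\Delta=\ell-\langle\hat z,\tilde X\rangle,\qquad d=\langle U,\hat z-z_0\rangle.$$

Then $\langle\hat z,U^\perp\rangle=d+O_P(1)$. Comparison with $z_0$ gives

$$\ell\Delta\le\ell^2-\langle\hat z,\tilde X\rangle^2\le\gamma\langle\hat z,U^\perp\rangle^2\le O_P(1)(1+d^2).$$

Apply Theorem 2.2 with $T=\mathcal Z$, $\varphi(z)=-\langle z,\pi-\rho\delta\rangle$, and $\xi=U$. It yields

$$d^2\le O_P(w)\Delta\le O_P(w/\mu)(1+d^2).$$

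Thus $d=o_P(1)$ and $\Delta=o_P(1)$. Consequently,

$$\langle\hat z,U'\rangle\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\langle\hat z,R_X\rangle=\ell-\Delta+\rho\langle\hat z,U'\rangle=\mu(1+o_P(1)).$$

The ratio of these two quantities is $\hat\beta_{\hat z}-\beta_0$. It tends to zero in probability, so $\hat\sigma_{\hat z}\to\sigma$ in probability. This proves the limit law and the formula for $s_{\hat z}$.

It remains to bound the other standard errors from below. The Gram determinant of $(R_X,R_Y)$ equals $\|\tilde X\|^2\|U^\perp\|^2$. With probability tending to one, every $z$ therefore satisfies

$$N\hat\sigma_z^2\ge\det/\|R_X\|^2\ge cN.$$

Hence every $z$ with $s_z\le s_{\hat z}$ has $|\langle z,R_X\rangle|\ge c\mu$. Uniformly over these $z$, we obtain $\hat\beta_z-\beta_0=O_P(w/\mu)$ and $\hat\sigma_z=\sigma+o_P(1)$. Since $\sup_z|\langle z,R_X\rangle|\le\mu+O_P(w)$, it follows that $\inf_zs_z\ge(1-o_P(1))\,\sigma/\mu$. ∎

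*Proof of Proposition 4.3.* Theorem 4.2 applies because $w(\mathcal Z)\le\sqrt{2\log(2M)}$. The variables $u_j=\langle z_j,U\rangle$ and $v_j=\langle z_j,\varepsilon\rangle$ are iid standard Gaussian. Put $L=\sqrt{2\log M}$, so that $L=o(\mu)$. Uniformly in $j$,

$$\langle z_j,R_X\rangle=\mu+v_j+\rho u_j,\qquad t_j:=\hat\beta_{z_j}-\beta_0=(1+o_P(1))\,u_j/\mu,$$

and

$$N\hat\sigma_{z_j}^2=\|U\|^2\big(1-2t_j(\rho+o_P(1))+O_P(t_j^2)\big).$$

Taking logarithms gives, uniformly in $j$,

$$\log s_{z_j}=\log\frac{\|U\|}{\mu\sqrt N}-\frac{v_j+2\rho u_j}{\mu}+o_P(L/\mu).$$

The minimizing index $\hat\jmath$ therefore satisfies $v_{\hat\jmath}+2\rho u_{\hat\jmath}=(\sqrt{1+4\rho^2}+o_P(1))L$. But $\max_jv_j=(1+o_P(1))L$. Hence $|u_{\hat\jmath}|\ge cL$ with probability tending to one. The absolute $t$-statistic equals $|u_{\hat\jmath}|(1+o_P(1))$ and diverges. ∎

## Appendix D. Proof of Section 5

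*Proof of Proposition 5.1.* Here $U=\varepsilon_Y$. Rule (4) minimizes $\|U-tZ-f\|^2$ jointly in $(t,f)$, and $\hat t=\hat\beta_{\hat f}-\beta_0$. Minimizing over $f$ first shows that $\hat t$ minimizes

$$R(t)=\sum_i\big\{(U_i-tZ_i)^2-2B_i|U_i-tZ_i|+B_i\big\}.$$

(a) The expectation of one summand is

$$1+t^2-2\lambda\sqrt{2/\pi}\sqrt{1+t^2}+\lambda.$$

It is uniquely minimized at zero. Its second derivative there is $2\chi$, where $\chi=1-\lambda\sqrt{2/\pi}$. We have

$$R(t)-R(0)\ge t^2\|Z\|^2-2|t|\sum_i|Z_i|(|U_i|+1),$$

so $\hat t=O_P(1)$. The uniform law of large numbers on compact sets then gives consistency.

The summands are locally Lipschitz in $t$, with a square-integrable constant. Their derivative at zero is almost surely $-2Z_i(U_i-B_i\operatorname{sign}U_i)$. By the normal limit theorem for consistent M-estimators with Lipschitz criteria (van der Vaart, 1998, Theorem 5.23),

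$$\sqrt N\hat t\xrightarrow{d}\mathcal N(0,\tau^2/\chi^2),\qquad\tau^2=\mathbb E(U-B\operatorname{sign}U)^2.$$

Finally, $Ns_{\hat f}^2=R(\hat t)/\|Z\|^2\to\tau^2$ in probability.

(b) Now

$$R(t)-R(0)\ge Nt^2-2|t|\Big(|\langle Z,U\rangle|+\sum_iB_i\Big),$$

so $\hat t=o_P(1)$. Let $n_0$ count the indices with $B_i=1$ and $U_i=0$, and put $S_0=\sum_i(1-B_i)Z_iU_i$. For $|t|\le1$,

$$R(t)-R(0)=Nt^2-2tS_0-2|t|n_0.$$

With probability tending to one, $|\hat t|=(|S_0|+n_0)/N\ge\lambda_N/4$. Since $s_{\hat f}=O_P(N^{-1/2})$ and $\lambda_N\sqrt N\to\infty$, the absolute $t$-statistic diverges. ∎
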